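# Modes of Gaussian Mixtures that Survive Pruning: A Quasi-Polynomial Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many modes a mixture of $k$ Gaussians with a common covariance can retain after insignificant modes are discarded. Two standard pruning rules are considered. The first keeps a mode if it is the highest point within $r$ bandwidths. For this rule we determine the logarithm of the largest possible count up to absolute constants, jointly in $k$, $r$ and the dimension. For $r=1$ and high dimension, the count is $\exp(\Theta(\log^2k\,\log\log k))$. The second rule keeps a mode if the density falls by a fixed factor on every path to a higher point. For this rule the largest count lies between $\exp(c\log^2k)$ and $\exp(C\log^2k\,\log\log k)$. The latter bounds also hold for the memories of a modern Hopfield network that are protected by a fixed energy barrier. The upper bounds are information theoretic. The lower bounds use an expander code and a spherical spin model.

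# Chapter 1. Introduction

## 1.1 Background and Motivation

The modes of a Gaussian mixture are the clusters reported by mean shift (Comaniciu and Meer, 2002). They are also the memories of a modern Hopfield network (Ramsauer et al., 2021). There can be more modes than components, even with a common covariance (Carreira-Perpiñán and Williams, 2003). How many more is an open problem. Améndola and Rodriguez (2026, Problem 6.11) ask for bounds that are sharp in the dimension $d$ and the number of components $k$, and they raise the same question for a common covariance.

Algorithms seldom keep every local maximum. Non-maximum suppression keeps a point only if it is the highest in a window (Neubeck and Van Gool, 2006). Persistence-based clustering keeps a mode only if a deep valley separates it from higher ground (Chazal et al., 2013). We call these two kinds of modes *dominant* and *prominent*. Their number controls the output size of these methods.

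## 1.2 Research objectives

Our objective is to answer the counting question for these modes. Let $D(d,k,r)$ be the largest number of modes that are dominant within $r$ bandwidths. We prove that, for all $d\ge1$, $k\ge3$ and $r\ge1$,

$$
\log D(d,k,r)\asymp \Gamma(d,k,r):=\log k+\min\Big\{d,\frac{\log^2k}{r^2}\Big\}\log\Big(2+\frac{\min\{d,\log k\}}{r^2}\Big),
$$

with absolute implied constants.

Let $N(k,\Delta)$ be the largest number of modes, in any dimension, whose valleys have depth at least $\Delta$ in log density. We prove that, for every fixed $\Delta\ge1$,

$$
N(k,\Delta)=\exp\big((\log k)^{2+o(1)}\big).
$$

Here the bounds on $\log N$ differ by a factor $\log\log k$. We do not determine the number of modes without pruning.

## 1.3 Literature Review

**Lower bounds.** Edelsbrunner, Fasy and Rote (2013) obtain $k^{\log4/\log3}\approx k^{1.26}$ modes from products of a planar example due to Duistermaat. This is the best published lower bound we know of for a common covariance, with or without pruning. With unequal covariances, Améndola, Engström and Haase (2020) obtain $\binom kd+k$ modes.

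**Upper bounds.** Améndola, Engström and Haase bound the number of nondegenerate critical points by $2^{d+\binom k2}(5+3d)^k$. For a common covariance, Nguyen (2026) gives the dimension-free bound $2^{\binom{k-1}2+1}(2k)^{k-1}$. Finiteness of the set of modes was established by Wang (2026), Améndola and Rodriguez (2026) and Okuno (2026). Three components with a common covariance have at most four modes (Okahara and Kobayashi, 2026). We know of no earlier bound for dominant or prominent modes that is subexponential in $k$ uniformly in the dimension.

## 1.4 Outline

- Chapter 2 defines the pruning rules and proves the upper bound.
- Chapter 3 matches this bound for dominant modes.
- Chapter 4 constructs $\exp(c\log^2k)$ prominent modes.
- Chapter 5 lists the remaining questions.

## 1.5 Other related work

**Sampling and coding.** Chapter 2 combines Maurey's empirical averaging (Pisier, 1981) with Fano's inequality, as used in minimax theory (Yang and Barron, 1999). Generic exponential tilts of mixtures appear in Nguyen (2026). The code in Chapter 3 is an integer version of the expander codes of Sipser and Spielman (1996).

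**Random landscapes.** The spherical integral of Chapter 4 is classical (Kosterlitz, Thouless and Jones, 1976; Guionnet and Maïda, 2005). Our change of variables for eigenvalues follows Johansson (1998). The counting step is a simple relative of the Kac–Rice computations of Fyodorov (2004) and Auffinger, Ben Arous and Černý (2013).

# Chapter 2. Analysis of Pruned Modes

This chapter proves the upper bound. We first show that the posterior over components at a dominant mode has small variance. We then bound the information that samples from this posterior carry about the mode.

## 2.1 Problem Setting and Definitions

A *$k$-mixture* on $\mathbb R^d$ is a nonzero function

$$
f(y)=\sum_{i=1}^k a_i e^{-|y-w_i|^2/2},\qquad a_i\ge0 .
$$

A linear change of variables brings any common covariance to this form. A *mode* is a local maximum.

- A mode $y$ is *$r$-dominant* if $f(z)<f(y)$ whenever $0<|z-y|<r$.
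- A mode $y$ is *$\Delta$-prominent* if every path from $y$ to a point $z\ne y$ with $f(z)\ge f(y)$ contains a point where $f\le e^{-\Delta}f(y)$.

Let $D(d,k,r)$ and $N(k,\Delta)$ be the largest numbers of such modes, the latter over all dimensions. Throughout, $k\ge3$, $r\ge1$, logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

Define the posterior $\pi_y(i)=a_ie^{-|y-w_i|^2/2}/f(y)$. Expanding the square gives

$$
\frac{f(y+u)}{f(y)}=e^{-|u|^2/2}\sum_i\pi_y(i)\,e^{\langle u,w_i-y\rangle}. \tag{2.1}
$$

**Lemma 2.1.** *Let $y,z$ be modes.*

1. *$\sum_i\pi_y(i)w_i=y$ and $\sum_i\pi_y(i)|w_i-y|^2\le d$.*
2. *$\mathrm{KL}(\pi_y\|\pi_z)+\mathrm{KL}(\pi_z\|\pi_y)=|y-z|^2$.*
3. *If $y$ is $\Delta$-prominent, then it is $\sqrt{2\Delta}$-dominant.*

*Proof.* At $u=0$, (2.1) has zero gradient and nonpositive Laplacian. This is part 1. Part 2 follows from part 1, because $\log(\pi_y(i)/\pi_z(i))$ equals $\langle w_i,y-z\rangle$ plus a constant. Jensen's inequality in (2.1) gives $f(y+u)\ge e^{-|u|^2/2}f(y)$. So $f>e^{-\Delta}f(y)$ on every segment from $y$ of length less than $\sqrt{2\Delta}$, which gives part 3. ∎

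The next lemma removes ties from our constructions.

**Lemma 2.2.** *Let $\mathcal V$ be a finite set. In each case below, the conclusion holds for the $k$-mixture $e^{\langle b,y\rangle}f(y)$ for some $b$.*

1. *If each $v\in\mathcal V$ satisfies $f(v)>f(y)$ for $r\le|y-v|\le2r$, then there is an $r$-dominant mode at distance less than $r$ from each $v$.*
2. *If each $v\in\mathcal V$ is the center of a ball on whose boundary $f<e^{-\Delta}f(v)$, then there is a $\Delta$-prominent mode in each ball.*

*Proof.* For a closed ball $\mathcal B$, the function $b\mapsto\max_{y\in\mathcal B}(\log f(y)+\langle b,y\rangle)$ is convex, and each maximizer is a subgradient. The maximizer is therefore unique for almost every $b$. Choose such a $b$ for all the balls at once, using radius $2r$ in case 1. Take it small enough to preserve the assumed strict inequalities. The unique maximizers are the required modes. ∎

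Placing $k$ means far apart now shows that $D(d,k,r)\ge k$ and $N(k,\Delta)\ge k$.

## 2.2 Obtaining a variance bound

**Lemma 2.3.** *If $r^2\le\log k$ and $y$ is $r$-dominant, then*

$$
\sum_i\pi_y(i)|w_i-y|^2\le R^2:=\min\{d,\ 11\log^2k/r^2\}.
$$

*Proof.* In (2.1), take $u$ of length $r$ in the direction of $w_i-y$ and keep only the $i$-th term. The left side is at most 1, so

$$
|w_i-y|\le \frac r2+\frac1r\log\frac1{\pi_y(i)} .
$$

For $i\sim\pi_y$, the event $\log(1/\pi_y(i))>\log k+t$ has probability at most $e^{-t}$. Hence $\mathbb E\log^2(1/\pi_y(i))\le\log^2k+2\log k+2\le5\log^2k$. The variance is thus at most $r^2/2+10\log^2k/r^2\le11\log^2k/r^2$. The bound by $d$ is in Lemma 2.1. ∎

## 2.3 Counting the modes

**Theorem 2.4.** $\log D(d,k,r)\le C\,\Gamma(d,k,r)$.

*Proof.* Suppose first that $r^2\le\log k$. The set $\mathcal M$ of $r$-dominant modes is $r$-separated and lies in the convex hull of the means, so it is finite. Draw $V$ uniformly from $\mathcal M$. Given $V$, draw $J_1,J_2,\dots$ independently from $\pi_V$. The average $\bar w_s=\frac1s\sum_{j\le s}w_{J_j}$ satisfies $\mathbb E|\bar w_s-V|^2\le R^2/s$.

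Let $V'$ be a conditionally independent copy of $V$ given $J_1,\dots,J_s$. Convexity of relative entropy, symmetry and Lemma 2.1 give

$$
I(V;J_{s+1}\mid J_1,\dots,J_s)\le\mathbb E\,\mathrm{KL}(\pi_V\|\pi_{V'})=\tfrac12\mathbb E|V-V'|^2\le \frac{R^2}{s}.
$$

The last step holds because $\frac12\mathbb E|V-V'|^2$ is the least mean squared error of any estimate of $V$ from $J_1,\dots,J_s$. Each such information term is also at most $\log k$.

Put $S=\lceil8R^2/r^2\rceil$. By Markov's inequality, $|\bar w_S-V|<r/2$ with probability at least $1/2$, and then $\bar w_S$ identifies $V$. Fano's inequality and the chain rule yield

$$
\begin{aligned}
\tfrac12\log|\mathcal M|&\le\log2+\log k+\int_0^{8R^2/r^2}\min\Big\{\log k,\frac{R^2}s\Big\}\,ds\\
&=\log(2k)+R^2\log\frac{8e\log k}{r^2}.
\end{aligned}\tag{2.2}
$$

This proves the theorem when $d\ge\log k$. If $d<\log k$, every mode is within $\sqrt d$ of a mean by Lemma 2.1. Comparing volumes gives $|\mathcal M|\le k(1+2\sqrt d/r)^d$, which suffices because $d\le\log^2k/r^2$.

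Finally, if $r^2>\log k$, we apply (2.2) with radius $\sqrt{\log k}$ and get $\log D\le C\log k$. ∎

## 2.4 Summary

Dominance limits the posterior variance to order $\log^2k/r^2$. This quantity takes the place of the dimension in the count.

# Chapter 3. Mixtures with Many Dominant Modes

This chapter shows that Theorem 2.4 is sharp. We build a nonnegative polynomial of low degree whose zeros form a code. We then imprint it, with small amplitude, on a nearly constant mixture.

## 3.1 Obtaining the polynomial

**Lemma 3.1.** *There is an absolute $\delta\in(0,1)$ with the following property. For all large $n$ and all $q\ge2$, there are a nonnegative integer matrix $A$ with $\lfloor n/2\rfloor$ rows and column sums 10, and an integer vector $b$, such that the set*

$$
\mathcal C=\{x\in\{0,\dots,q-1\}^n:Ax=b\}
$$

*has at least $(q/31)^{n/2}$ points, at mutual distances at least $\sqrt{\delta n}$.*

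*Proof.* Let $m=\lfloor n/2\rfloor$. Each column picks 10 rows independently and uniformly, and $A$ records the multiplicities. The probability that some $s\le\delta n$ columns together hit at most $5s$ rows is bounded by

$$
\sum_{1\le s\le\delta n}\binom ns\binom m{5s}\Big(\frac{5s}m\Big)^{10s}\le\sum_{s\ge1}(C\delta^4)^s<1
$$

for small $\delta$. Fix $A$ for which this does not occur. Every nonempty set of at most $\delta n$ columns then hits some row exactly once. So $Ax\ne0$ for every nonzero $x$ with at most $\delta n$ nonzero entries, which gives the distance bound.

If $t_1,\dots,t_m$ are the row sums, then $Ax$ takes at most $\prod_a(t_a+1)q\le(31q)^m$ values on the grid, by the AM–GM inequality. Let $b$ be a most frequent value. ∎

The polynomial

$$
g(x)=\sum_{j=1}^n\prod_{i=0}^{q-1}(x_j-i)^2+|Ax-b|^2
$$

vanishes on $\mathcal C$. Moreover,

$$
g(x)\ge(40n)^{-2}\quad\text{if $x$ is at $\ell_\infty$ distance at least $1/(20n)$ from $\mathcal C$.} \tag{3.1}
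$$

To see this, suppose some $x_j$ is at least $1/(20n)$ from $\{0,\dots,q-1\}$. The second smallest factor $|x_j-i|$ is at least $1/2$ and the remaining larger ones are at least 1, so (3.1) holds. Otherwise $x$ is within $1/(20n)$ of a grid point outside $\mathcal C$. Since row sums are at most $10n$, some entry of $Ax-b$ then has modulus at least $1/2$.

## 3.2 Obtaining the mixture

**Theorem 3.2.** *For all $d\ge1$, $k\ge3$ and $r\ge1$,*

$$
c\,\Gamma(d,k,r)\le\log D(d,k,r)\le C\,\Gamma(d,k,r).
$$

*Proof.* Only the lower bound remains. Let $\ell=\min\{d,\log k\}$ and $B=\ell/r^2$. If $B$ is below any given absolute constant, then $\Gamma\le C\log k$ and the bound $D\ge k$ suffices. We may therefore assume that $B$, and hence $\ell$, is sufficiently large. Set

$$
n=\big\lfloor10^{-4}\min\{d,\ell^2/r^2\}\big\rfloor,\qquad q=\lceil B^{1/4}\rceil,\qquad K=\lfloor e^\ell\rfloor\le k .
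$$

Note that $\min\{d,\ell^2/r^2\}=\min\{d,\log^2k/r^2\}\ge\ell$. We work in $\mathbb R^n$, since embedding the means in $\mathbb R^d$ preserves dominance.

**Part 1: Scaling.** Let $\kappa=3r/\sqrt{\delta n}$, $\mathcal V=\kappa\mathcal C$ and $P(y)=g(y/\kappa)$. The set $\mathcal V$ is $3r$-separated. Let $\mathcal B_v$ be the closed ball of radius $2r$ about $v\in\mathcal V$. Every $y\in\mathcal B_v$ satisfies

$$
|y|^2\le Cr^2q^2\le C\ell/\sqrt B. \tag{3.2}
$$

If also $|y-v|\ge r$, then $y/\kappa$ is at $\ell_\infty$ distance at least $\sqrt\delta/3$ from $\mathcal C$. By (3.1),

$$
P(v)=0,\qquad P(y)\ge(40n)^{-2}\quad\text{for }r\le|y-v|\le2r. \tag{3.3}
$$

**Part 2: Deconvolution.** Let $Z,Z'$ be independent standard Gaussian vectors, and define the real polynomial $h(w)=\mathbb EP(w+\mathrm iZ')$. Every nonconstant monomial in $Z+\mathrm iZ'$ has mean zero, so $\mathbb Eh(y+Z)=P(y)$.

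Since $n\le\ell^2$, $1/\kappa\le\ell$ and $q\le2\ell^{1/4}$, we have $|P(z)|\le(\ell(1+|z|))^{Cq}$ on $\mathbb C^n$. Gaussian moment bounds then give, for $|w|,|y|\le\ell$,

$$
|h(w)|,\ \big(\mathbb Eh(y+Z)^2\big)^{1/2}\le\ell^{Cq}\le e^{\ell/20}. \tag{3.4}
$$

Let $\varepsilon=e^{-\ell/10}$, draw independent standard Gaussian vectors $w_1,\dots,w_K$, and define the mixture

$$
f(y)=\frac1K\sum_{i=1}^K\big(1-\varepsilon h(w_i)\big)_+\,e^{\langle w_i,y\rangle-|y|^2/2}.
$$

**Part 3: Approximation near one codeword.** Fix $v\in\mathcal V$ and let

$$
\mathcal W=\{w:|w|\le\ell/(40r),\ \langle w,v\rangle\le\ell/20\}.
$$

With probability at least $1-2e^{-2\ell}$, both $|Z|\le\sqrt n+2\sqrt\ell$ and $\langle Z,v\rangle\le2\sqrt\ell\,|v|$. We have $\sqrt n\le\ell/(100r)$ and $\sqrt\ell=\ell/(r\sqrt B)$. Together with (3.2), this gives

$$
\mathbb P(y+Z\notin\mathcal W)\le2e^{-2\ell}\qquad\text{for }y\in\mathcal B_v\cup\{0\}. \tag{3.5}
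$$

In particular, all the $w_i$ lie in $\mathcal W$ with probability at least $1-2e^{-\ell}$. On that event, $f(y)$ is the average over $w=w_1,\dots,w_K$ of

$$
\xi(w,y)=\mathbf 1_{\mathcal W}(w)\big(1-\varepsilon h(w)\big)e^{\langle w,y\rangle-|y|^2/2}.
$$

For $w\in\mathcal W$ and $y\in\mathcal B_v$ we have $\langle w,y\rangle\le\ell/10$. So $0\le\xi\le2e^{\ell/10}$, and $\xi$ is $e^{\ell/5}$-Lipschitz in $y$ on $\mathcal B_v$. A Gaussian shift, Cauchy–Schwarz, (3.4) and (3.5) show that

$$
|\mathbb E\xi(Z,y)-1+\varepsilon P(y)|\le3e^{-\ell}.
$$

The ball $\mathcal B_v$ has an $e^{-\ell}$-net with at most $e^{2\ell^3}$ points. At each of them, Hoeffding's inequality bounds the probability of a sampling error above $e^{-\ell/4}$ by $2\exp(-e^{\ell/4})$. Hence, with probability at least $1/2$,

$$
\sup_{y\in\mathcal B_v}|f(y)-1+\varepsilon P(y)|\le2e^{-\ell/4}. \tag{3.6}
$$

**Part 4: Counting.** Some realization satisfies (3.6) for at least half of the points of $\mathcal V$. Since $\varepsilon(40n)^{-2}>4e^{-\ell/4}$, (3.3) shows that these points satisfy case 1 of Lemma 2.2. The resulting modes are distinct. Thus $D\ge\frac12(q/31)^{n/2}$, and so $\log D\ge cn\log(2+B)$. Combining this with $D\ge k$ completes the proof. ∎

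## 3.3 Summary

For $r=1$ and $d\ge\log^2k$, the largest count is $\exp(\Theta(\log^2k\log\log k))$. When $d\ge\log k$, non-maximum suppression guarantees polynomially many modes if and only if its radius is $\Omega(\sqrt{\log k})$.

# Chapter 4. Mixtures with Many Prominent Modes

The modes of Chapter 3 are very shallow. In this chapter we obtain valleys of constant depth from the partition function of $n$ spherical spins. This function has order $n^2$ parameters, yet $e^{O(n)}$ exponentials approximate it. We restrict it to a random subspace and count strongly concave critical points by volume.

## 4.1 Model Description

For symmetric $n\times n$ matrices, write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\tau=\frac1n\operatorname{tr}$. With $x$ uniform on the sphere of radius $\sqrt n$, let

$$
\psi(Y)=\log\mathbb E\,e^{x^\top Yx/2}.
$$

There is a unique $\lambda>\lambda_{\max}(Y)$ for which $G=G(Y):=(\lambda-Y)^{-1}$ satisfies $\tau(G)=1$. Define

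$$
\Psi(Y)=\tfrac12\big(n(\lambda-1)+\log\det G\big).
$$

Differentiation in a direction $H$ gives $d\lambda=\tau(G^2H)/\tau(G^2)$, $dG=G(H-d\lambda)G$, and

$$
d\Psi[H]=\tfrac12\operatorname{tr}(GH),\qquad
d^2\Psi[H,H]=\tfrac12\Big(\operatorname{tr}(GHGH)-\frac{(\operatorname{tr}G^2H)^2}{\operatorname{tr}G^2}\Big). \tag{4.1}
$$

**Lemma 4.1.** *Fix $M\ge1$. Suppose $\|Y\|\le3$, $\|G(Y)\|\le M$ and $\|Y'-Y\|_F\le1/(4M)$. Then, with $C_M$ depending only on $M$:*

1. *$|d^2\Psi(Y')[H,H]-d^2\Psi(Y)[H,H]|\le C_M\|Y'-Y\|_F\|H\|_F^2$.*
2. *$\psi(Y')-\psi(Y)=\Psi(Y')-\Psi(Y)+o(1)$, uniformly as $n\to\infty$.*

*Proof.* Since $|d\lambda|\le\|H\|$, the matrix $G^{-1}$ moves by at most $1/(2M)$ along the segment from $Y$ to $Y'$. On this segment, $\|G\|\le2M$ and $\|dG\|\le8M^2\|H\|$. Part 1 follows from (4.1), using $\tau(G^2)\ge1$ and $|\operatorname{tr}(AH)|\le\sqrt n\|A\|\|H\|_F$.

For part 2, fix a matrix on the segment. Its norm is at most 4 and $\lambda\le\lambda_{\max}+1$, so the eigenvalues of $G$ lie in $[1/9,2M]$. Let $\varrho_G$ be the density of $|Z|^2$ for $Z\sim\mathcal N(0,G)$. Averaging the density of $\mathcal N(0,G)$ relative to $\mathcal N(0,I)$ over the sphere gives

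$$
\varrho_G(n)/\varrho_I(n)=e^{\psi-\Psi}.
$$

The characteristic function of $(|Z|^2-n)/\sqrt n$ equals $\exp(-t^2\tau(G^2)+o(1))$, uniformly for bounded $t$. Its modulus is at most $(1+4t^2/(81n))^{-n/4}\le(1+t^2/81)^{-1}$ for $n\ge4$. Fourier inversion gives $\sqrt n\,\varrho_G(n)=(4\pi\tau(G^2))^{-1/2}+o(1)$, and therefore

$$
\psi=\Psi-\tfrac12\log\tau(G^2)+o(1).
$$

Finally, $d\tau(G^2)=2\tau(G^3H)-2\tau(G^3)\,d\lambda$ has modulus at most $C_M\|H\|_F/\sqrt n$. So $\tau(G^2)$ changes by $o(1)$ along the segment. ∎

A GOE matrix has density proportional to $e^{-n\operatorname{tr}X^2/4}$. We use three standard facts (Anderson, Guionnet and Zeitouni, 2010).

- Its eigenvalue density is proportional to $\prod_{i<j}|x_i-x_j|\,e^{-n\sum_ix_i^2/4}$.
- Its spectral measure converges in probability to the semicircle law $\nu$ on $[-2,2]$.
- Its operator norm converges in probability to 2.

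For independent GOE matrices $X_1,\dots,X_d$ and a parameter $\gamma>0$, define on $\mathbb R^d$

$$
Y(y)=\sum_ay_aX_a,\qquad\Phi(y)=\frac{\Psi(Y(y))}n-\frac{1+\gamma}4|y|^2 .
$$

Parameters are chosen in the following order: an integer $p\ge2$, then a small $\varepsilon$, and then a large $n$. The constants $C$ and $C_1$ below do not depend on $p$ or $\varepsilon$. Put $\theta=1-1/p$.

## 4.2 Obtaining a maximum along a ray

A small deformation of the spectrum of $X_1$ makes $\Phi$ concave and nearly stationary along the first axis, near $\theta$.

**Lemma 4.2.** *For each $p\ge2$ and all small enough $\varepsilon>0$, there are $\gamma\in[\varepsilon p^2,8\varepsilon p^2]$ and $\theta'\in(\theta,1)$ with the following property. For all large $n$, a GOE matrix $X$ satisfies, with probability at least $\exp(-C\varepsilon^2p^2n^2)$ and for all $t\in[\theta,\theta']$,*

$$
\|X\|\le3,\qquad\|G\|\le2p^2,\qquad\tau(G^2)\le p,\qquad\tau(\dot G^2)\le p^3,
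$$

$$
|\chi'(t)|\le\gamma/\sqrt p,\qquad\chi''(t)\le-p\gamma/4 .
$$

*Here $G=G(tX)$, $\dot G=dG/dt$ and $\chi(t)=\Psi(tX)/n-(1+\gamma)t^2/4$.*

*Proof.* **Part 1: The deformation.** The orthonormal polynomials $U_j$ of $\nu$ satisfy

$$
\sum_{j\ge0}t^jU_j(x)=\frac1{1+t^2-tx}\qquad(|t|<1,\ |x|\le2). \tag{4.2}
$$

Write $\varphi[x,x']=(\varphi(x)-\varphi(x'))/(x-x')$. By (4.2), $U_j[x,x']=\sum_{i+i'=j-1}U_i(x)U_{i'}(x')$. These functions are orthogonal under $\nu\otimes\nu$, with squared norms $j$. Define

$$
\varphi=\sum_{j=p+1}^{2p}\big(3\theta^{-j}U_{j-1}-\theta^{-2j}U_{2j-1}\big),\qquad T(x)=x+\varepsilon\varphi(x).
$$

The coefficients are bounded by an absolute constant, and the indices are distinct and lie in $[2,4p]$. Hence

$$
\iint\varphi[x,x']\,d\nu\,d\nu=\int x\varphi\,d\nu=0,\qquad
\iint\varphi[x,x']^2d\nu\,d\nu+\int\varphi^2d\nu\le Cp^2. \tag{4.3}
$$

**Part 2: Its probability.** Let $\mathcal A_n$ consist of the matrices with norm at most $2+o_n$ and spectral measure within Wasserstein distance $o_n$ of $\nu$. Here $o_n\to0$ slowly enough that $\mathbb P(\mathcal A_n)\to1$. For small $\varepsilon$, we have $|\varepsilon\varphi'|\le1/2$ on $[-3,3]$. Changing variables in the eigenvalue density gives

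$$
\mathbb P(T(\mathcal A_n))=\mathbb E\Big[\mathbf 1_{\mathcal A_n}\prod_{i<j}\big(1+\varepsilon\varphi[x_i,x_j]\big)\prod_iT'(x_i)\,e^{-n(T(x_i)^2-x_i^2)/4}\Big].
$$

On $\mathcal A_n$, the logarithm of the product divided by $n^2$ converges uniformly to

$$
\tfrac12\iint\log\big(1+\varepsilon\varphi[x,x']\big)\,d\nu\,d\nu-\tfrac14\int(T^2-x^2)\,d\nu .
$$

This is at least $-C\varepsilon^2p^2$, by (4.3) and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. So $T(\mathcal A_n)$ has the required probability.

**Part 3: Its effect.** Let $\lambda(t,\varepsilon)$ solve $\int(\lambda-tT)^{-1}d\nu=1$. By (4.2), $\lambda(t,0)=1+t^2>2t$. The implicit function theorem makes $\lambda$ analytic near $(\theta,0)$, where it stays above $\max_{[-2,2]}tT$. Put

$$
\eta(t,\varepsilon)=\tfrac12\Big(\lambda-1-\int\log(\lambda-tT)\,d\nu\Big).
$$

This expression is stationary in $\lambda$. Using (4.2), we get $\partial_t\eta(t,0)=t/2$ and

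$$
\partial_\varepsilon\eta(t,0)=\frac t2\int\frac{\varphi(x)\,d\nu}{1+t^2-tx}=\frac12\sum_{j=p+1}^{2p}\big(3(t/\theta)^j-(t/\theta)^{2j}\big).
$$

Define $\gamma$ by $\partial_t\eta(\theta,\varepsilon)=(1+\gamma)\theta/2$. Differentiating the last display gives

$$
\gamma=\frac\varepsilon{\theta^2}\sum_{j=p+1}^{2p}j+O_p(\varepsilon^2),\qquad
\partial_t^2\eta(\theta,\varepsilon)=\frac12-\frac\varepsilon{2\theta^2}\sum_{j=p+1}^{2p}(j^2+j)+O_p(\varepsilon^2).
$$

For small $\varepsilon$, it follows that $\varepsilon p^2\le\gamma\le8\varepsilon p^2$ and $\partial_t^2\eta(\theta,\varepsilon)-(1+\gamma)/2\le-p\gamma/2$.

At $(t,\varepsilon)=(\theta,0)$, the function $\mathsf g=(\lambda-tT)^{-1}$ has maximum $p^2$ on $[-2,2]$. By (4.2),

$$
\int\mathsf g^2d\nu=\frac1{1-\theta^2}<p,\qquad\int(\partial_t\mathsf g)^2d\nu=\frac{1+\theta^2}{(1-\theta^2)^3}<p^3 .
$$

Take $\varepsilon$ small and then $\theta'$ close to $\theta$. The limiting versions of all six inequalities then hold strictly on $[\theta,\theta']$.

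For $X\in T(\mathcal A_n)$, the spectrum of $tX$ stays a fixed distance below $\lambda(t,\varepsilon)$. By monotonicity, the root of $\tau((\lambda-tX)^{-1})=1$ converges uniformly to $\lambda(t,\varepsilon)$, which gives the bound on $\|G\|$. By (4.1) and the formula for $dG$, the quantities $\tau(G^2)$, $\tau(\dot G^2)$, $\chi'$ and $\chi''$ are continuous functions of normalized traces $\tau(G^iX^j)$. These converge uniformly to the corresponding integrals against $\nu$, and the lemma follows. ∎

## 4.3 Obtaining many critical points

Set $\alpha=(\gamma/(100p))^2$ and $d=\lfloor\alpha n^2\rfloor$. Take $\varepsilon$ so small that $\gamma\le1$ and $48p^4\alpha\le p\sqrt\alpha$. Call a point $y$ *good* if

$$
\|Y(y)\|\le3,\qquad\|G(Y(y))\|\le2p^2,\qquad\|Y(u)\|_F\le4\sqrt n\,|u|\ \text{ for all }u,
$$

$$
|\nabla\Phi(y)|\le2\gamma/\sqrt p,\qquad\nabla^2\Phi(y)\preceq-(\gamma/5)I .
$$

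**Lemma 4.3.** *There is an absolute constant $C_1$ such that, for large $n$, each $y$ with $\theta\le|y|\le\theta'$ is good with probability at least $e^{-C_1d}$.*

*Proof.* By rotation invariance, take $y=te_1$. Condition on an $X_1$ in the event of Lemma 4.2. Since $\varepsilon p\le100\sqrt\alpha$, this event has probability at least $e^{-Cd}$. It suffices to show that $y$ is then good with conditional probability at least $1/2$.

For $a\ge2$, (4.1) gives $\partial_a\Phi=\tau(GX_a)/2$ and $\partial_1\partial_a\Phi=\tau(\dot GX_a)/2$. For a fixed symmetric $A$, the variable $\tau(AX_a)$ is centered with variance $2\tau(A^2)/n^2$. Write $\nabla_\perp$ for the gradient in coordinates $2,\dots,d$. By Markov's inequality, with probability at least $3/4$,

$$
|\nabla_\perp\Phi|\le2\sqrt{\alpha p}=\frac\gamma{50\sqrt p},\qquad
|\partial_1\nabla_\perp\Phi|\le2\sqrt{\alpha p^3}=\frac{\gamma\sqrt p}{50}. \tag{4.4}
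$$

For a unit vector $u\perp e_1$, the matrix $H=Y(u)$ is GOE. In an eigenbasis of $G$, with eigenvalues $G_i$,

$$
\tau(GHGH)=\sum_{i\le j}c_{ij}Z_{ij}^2,\qquad c_{ij}=2G_iG_j/n^2,
$$

where the $Z_{ij}$ are independent standard Gaussians. The mean is $1+\tau(G^2)/n$. The coefficients satisfy $\|c\|_2\le2p/n$ and $\|c\|_\infty\le8p^4/n^2$.

Such a sum deviates from its mean by more than $2\|c\|_2\sqrt z+2\|c\|_\infty z$ with probability at most $2e^{-z}$ (Laurent and Massart, 2000, Lemma 1). For $z=3d$, this deviation is at most $8p\sqrt\alpha$. Apply the bound on a $1/4$-net of at most $9^d$ unit vectors. The norm of a quadratic form is at most twice its largest modulus on this net. So, with probability $1-o(1)$, all unit $u\perp e_1$ satisfy

$$
\tau(GHGH)\le1+p/n+16p\sqrt\alpha\le1+\gamma/2 .
$$

By (4.1), this gives $\nabla^2\Phi[u,u]\le-\gamma/4$. The same argument with $I$ in place of $G$ gives $\|Y(u)\|_F^2\le2n$. Together with $\|X_1\|_F\le3\sqrt n$, this proves the third condition of goodness.

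Lemma 4.2 and (4.4) give the first two conditions and the gradient bound. For $s\in\mathbb R$ and any $u\perp e_1$, they also give

$$
\nabla^2\Phi[se_1+u,se_1+u]\le-\frac{p\gamma}4s^2+\frac{\gamma\sqrt p}{25}|s||u|-\frac\gamma4|u|^2\le-\frac\gamma5\big(s^2+|u|^2\big).\qquad∎
$$

**Lemma 4.4.** *For a suitable absolute constant $p$ and all large $n$, there are $X_1,\dots,X_d$ and $b\in\mathbb R^d$ such that at least $e^d$ good points satisfy $\nabla\Phi(y)=b$.*

*Proof.* Let $\omega_d$ be the volume of the unit ball. For large $n$, the shell $\theta\le|y|\le\theta'$ has volume at least $2^{-d}\omega_d$. By Lemma 4.3 and Fubini's theorem, for some realization the set $\Omega$ of good points in the shell has volume at least $(2e^{C_1})^{-d}\omega_d$. The area formula gives

$$
\int\#\{y\in\Omega:\nabla\Phi(y)=b\}\,db=\int_\Omega|\det\nabla^2\Phi|\,dy\ge(\gamma/5)^d\operatorname{vol}(\Omega).
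$$

The integrand on the left vanishes when $|b|>2\gamma/\sqrt p$. Some $b$ therefore has at least $(\sqrt p\,e^{-C_1}/20)^d$ preimages. Choose $p\ge400e^{2C_1+2}$. ∎

From here on, $p$, $\varepsilon$, $\gamma$ and $\alpha$ are fixed absolute constants.

## 4.4 Analyzing the depth of the modes

**Theorem 4.5.** *For all $k\ge3$ and $\Delta\ge1$,*

$$
c\,\frac{\log^2k}{\Delta^2}\le\log N(k,\Delta)\le C\log k+C\,\frac{\log^2k}\Delta\log\Big(2+\frac{\log k}\Delta\Big).
$$

*Proof.* The upper bound follows from Lemma 2.1 and Theorem 2.4 with $r=\sqrt{2\Delta}$. For the lower bound, take the matrices, the vector $b$ and the points given by Lemma 4.4.

**Part 1: A barrier of constant height.** Let $y_0$ be one of these points, and let $M=2p^2$. If $|u|\le2\zeta/\sqrt n$, then $\|Y(u)\|_F\le8\zeta$. Choose the constant $\zeta>0$ so that $8\zeta\le1/(4M)$ and $128C_M\zeta\le\gamma/10$. By Lemma 4.1, $\nabla^2\Phi(y_0+u)\preceq-(\gamma/10)I$ for all such $u$.

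So $y_0$ is the only critical point of $n(\Phi(y)-\langle b,y\rangle)$ within distance $2\zeta/\sqrt n$. The closed balls of radius $\zeta/\sqrt n$ about our points are therefore disjoint. On the boundary of each ball, this function is below its central value by at least $2\Delta_0:=\gamma\zeta^2/20$. By Lemma 4.1, replacing $\Psi$ by $\psi$ changes these drops by $o(1)$.

**Part 2: A finite mixture.** Draw $k_n=\lceil e^{10n}\rceil$ independent uniform points $x_i$ on the sphere of radius $\sqrt n$, and let

$$
\hat\psi(Y)=\log\Big(\frac1{k_n}\sum_ie^{x_i^\top Yx_i/2}\Big).
$$

For $\|Y\|\le4$, the summands lie in $[e^{-2n},e^{2n}]$. By Hoeffding's inequality, their average has relative error above $1/n$ with probability at most $2\exp(-2e^{2n}/n^2)$. The set $\{\|Y\|\le4\}$ has an $n^{-2}$-net with at most $(9n^2)^{n^2}$ points. Both $\psi$ and $\hat\psi$ are $(n/2)$-Lipschitz in operator norm. So some choice of the $x_i$ gives $\sup_{\|Y\|\le4}|\hat\psi-\psi|=o(1)$.

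The function

$$
f(y)=\sum_{i=1}^{k_n}\exp\Big(\tfrac12x_i^\top Y(y)x_i-n\langle b,y\rangle-\tfrac{n(1+\gamma)}4|y|^2\Big) \tag{4.5}
$$

is a $k_n$-mixture after rescaling $y$, because $Y(y)$ is linear in $y$. For $n$ above an absolute constant $n_0$, $\log f$ drops by more than $\Delta_0$ from the center to the boundary of each ball. By Lemma 2.2, a tilt of $f$ has at least $e^d$ modes that are $\Delta_0$-prominent.

**Part 3: Any depth.** Let $L=\lceil\Delta/\Delta_0\rceil$ and $n=\lfloor\log k/(11L)\rfloor$, and suppose $n\ge n_0$. The $L$-th power of the tilted mixture is, after rescaling, a mixture with at most $k_n^L\le k$ components. Its $e^d$ modes are $L\Delta_0$-prominent, and $d\ge c\log^2k/\Delta^2$. If $n<n_0$, then $\log k/\Delta$ is bounded and the bound $N(k,\Delta)\ge3$ suffices. ∎

**Hopfield memories.** With patterns $\xi_1,\dots,\xi_k$ and inverse temperature $\beta$, the energy of Ramsauer et al. (2021) is, up to a constant,

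$$
E(\xi)=\tfrac12|\xi|^2-\beta^{-1}\log\sum_ie^{\beta\langle\xi_i,\xi\rangle}.
$$

The function $e^{-\beta E}$ is a $k$-mixture in the variable $\sqrt\beta\,\xi$. Its $\Delta$-prominent modes are the local minima of $E$ with energy barrier at least $\Delta/\beta$. The mixture (4.5), its tilts and its powers all have this form after rescaling, if patterns may repeat. Both bounds of Theorem 4.5 therefore hold for networks with at most $k$ patterns.

## 4.5 Summary

For every fixed depth, the largest number of prominent modes is $\exp((\log k)^{2+o(1)})$. The lower bound is attained in dimension $O(\log^2k)$.

# Chapter 5. Concluding Remarks

With a fixed threshold, either pruning rule leaves at most quasi-polynomially many modes in every dimension, and neither guarantees polynomially many. For dominant modes, the logarithm of the count is determined up to constants in all three parameters.

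Two gaps remain for prominent modes. One is the factor $\log\log k$. The other is the dependence on a growing depth $\Delta$, where our bounds have $\Delta^{-2}$ and $\Delta^{-1}$. Our constructions also use unequal mixture weights. The upper bounds cover kernel density estimates, but we have not shown that equal weights attain them.

# Appendix A. List of Symbols

| Symbol | Meaning |
|---|---|
| $k,\ d$ | Number of components and dimension |
| $\pi_y$ | Posterior over components at $y$ |
| $D(d,k,r)$ | Largest number of $r$-dominant modes |
| $N(k,\Delta)$ | Largest number of $\Delta$-prominent modes |
| $\psi,\ \Psi$ | Log spherical integral and its saddle point approximation |
| $\tau,\ \nu$ | Normalized trace and semicircle law |

# Bibliography

- Comaniciu and Meer (2002). Mean shift: a robust approach toward feature space analysis. *IEEE TPAMI* 24(5).
- Ramsauer et al. (2021). Hopfield networks is all you need. *ICLR*. arXiv:2008.02217.
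- Carreira-Perpiñán and Williams (2003). An isotropic Gaussian mixture can have more modes than components. Report EDI-INF-RR-0185, University of Edinburgh.
- Améndola and Rodriguez (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.
- Neubeck and Van Gool (2006). Efficient non-maximum suppression. *ICPR*.
- Chazal, Guibas, Oudot and Skraba (2013). Persistence-based clustering in Riemannian manifolds. *Journal of the ACM* 60(6).
- Edelsbrunner, Fasy and Rote (2013). Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete & Computational Geometry* 49(4).
- Améndola, Engström and Haase (2020). Maximum number of modes of Gaussian mixtures. *Information and Inference* 9(3). arXiv:1702.05066.
- Nguyen (2026). Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531.
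- Wang (2026). On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. Preprint.
- Okuno (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.
- Okahara and Kobayashi (2026). Three homoscedastic Gaussian components have at most four modes. arXiv:2610.15369.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.
- Yang and Barron (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27(5).
- Sipser and Spielman (1996). Expander codes. *IEEE Transactions on Information Theory* 42(6).
- Kosterlitz, Thouless and Jones (1976). Spherical model of a spin-glass. *Physical Review Letters* 36.
- Guionnet and Maïda (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *Journal of Functional Analysis* 222(2).
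- Johansson (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Mathematical Journal* 91(1).
- Fyodorov (2004). Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Physical Review Letters* 92.
- Auffinger, Ben Arous and Černý (2013). Random matrices and complexity of spin glasses. *Communications on Pure and Applied Mathematics* 66(2).
- Anderson, Guionnet and Zeitouni (2010). *An Introduction to Random Matrices*. Cambridge University Press.
- Laurent and Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28(5).
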